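\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\act{\mathsf{a}}
\DeclareMathOperator{\Int}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{An exact stability criterion for discrete-time stochastic hypergraph matching with reneging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some classes of a matching model abandon and others do not, the latter must be cleared with partners that are only briefly available. We determine exactly when this is possible on a hypergraph.

We work in discrete time, with i.i.d.\ batches of finite mean, positive arrival rates for the non-reneging classes, and time-homogeneous reneging with finite mean patience. The weights are real, except that those of a reneging class must be rational if some matching generates that class.

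We prove that the model is stabilisable if and only if the arrival rates of the non-reneging classes are interior to the set of rates at which these classes could be consumed if their supply were unlimited. The criterion covers history-dependent policies and settles the boundary of the region. It corrects a theorem of Nguyen and Bu\v{s}i\'c: we exhibit stabilisable models that no online assignment policy stabilises.

One parameter-free policy, which knows only the hypergraph and which classes renege, stabilises every stabilisable model. On some hypergraphs no stationary Markovian policy does so, even if it is told the arrival law and the patience distribution of each class.

Finally, for individual arrivals, independent patience times and non-negative integer weights, we identify the hypergraphs whose stability does not depend on the patience distributions.
\end{abstract}

\section{Introduction}

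In a stochastic matching model on a hypergraph $G=(V,E)$, items of the classes $v\in V$ arrive at random and wait in a buffer, and a controller removes them in groups prescribed by the hyperedges. When items wait indefinitely, the stabilisable models have been characterised by Nguyen and Bu\v{s}i\'c \cite{NB1,NB2,NB4} and, for individual arrivals, by Mathieu \cite{Mathieu}. The incidence matrix must be surjective, and the conservation equation must have a positive solution.

This article treats the model of \cite{NB3}, in which the items of some classes renege.

\subsection{Motivation}

Consider a workshop whose orders wait until they are filled, but whose ingredients spoil. Spoilage keeps the stock of ingredients small, so only the orders can accumulate. Whether they do depends on how often the ingredients of a recipe are present together. That frequency is under the controller's influence, since an ingredient used today is missing tomorrow. The same situation occurs in a quantum switch, where requests wait and qubits decohere \cite{ZJM}.

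A stability criterion must therefore account for every way of sharing the reneging items amongst the hyperedges. Since the law of reneging is seldom known, one would also like a policy that does not need it.

\subsection{Literature review}

On graphs with exponential patience, Jonckheere et al.\ \cite{JMRS} extended the condition \texttt{NCOND} of Mairesse and Moyal \cite{MM}. On hypergraphs, Zubeldia et al.\ \cite{ZJM} solved the $Y$- and $W$-topologies.

For general hypergraphs and batches of finite variance, \cite[Theorem 6.1]{NB3} states a necessary and sufficient criterion based on a static splitting of the reneging arrivals amongst the hyperedges. It also states that every stabilisable model can be stabilised by an \emph{online assignment policy}, which commits each item to a hyperedge when it arrives. The associated policies involve a parameter $\varepsilon$ for which no effective bound is given. We show in Section \ref{sec:case} that this theorem does not hold as stated.

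The closest earlier result to ours is that of Bhambay, Vasantam and Walton \cite{BVW}. They consider queues served by a finite-state Markov decision process, with bounded arrivals, where service can always be reduced on any set of queues. They describe the capacity region, up to its boundary, through the long-run service rates of that process. They also show that MaxWeight can fail, and give a throughput-optimal policy that uses the service dynamics. The idea of viewing the perishable side as a decision process is theirs. In our model that process has infinitely many states, and service cannot be reduced one queue at a time, because a hyperedge may consume several non-reneging classes or generate items.

Our policy borrows standard devices: review periods with safety stocks \cite{Maglaras}, exploration of unknown service statistics \cite{NRL,LXM}, and drift over state-dependent horizons \cite{MT}.

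\subsection{Contributions and organisation}

Let $\Lambda$ be the set of matching rates achievable when the non-reneging classes are in unlimited supply. Let $G^n$ and $\mu^n$ be the weights and arrival rates of those classes. Our main result is that the model is stabilisable if and only if
\[
\mu^n\in\Int(G^n\Lambda),
\]
and that in this case it is stabilised by a policy $\Phi^*$ that depends on neither the arrival law nor the reneging law. The hypotheses are the i.i.d.\ dynamics of Section \ref{sec:prelim}, finite first moments, $\mu^n>0$, and rational weights for the reneging classes that matchings can generate.

\begin{itemize}
\item Section \ref{sec:prelim} defines the model, in which reneging may depend on the age of an item.
\item Section \ref{sec:case} gives an unweighted model with geometric patience in which online assignment retains an arbitrarily small fraction of the achievable throughput.
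\item Section \ref{sec:necessity} states the criterion and proves its necessity for non-negative weights, including on the boundary.
\item Section \ref{sec:schedules} constructs one countable family of schedules that approximates $\Lambda$ for all laws.
\item Section \ref{sec:sufficiency} proves sufficiency (Theorem \ref{thm:main}). It also shows that a stationary policy suffices when the laws are known, but not in general when they are unknown (Theorem \ref{thm:memory}).
\item Section \ref{sec:general} treats weights of both signs (Theorem \ref{thm:general}).
\item Section \ref{sec:insensitive} characterises insensitivity for individual arrivals (Theorem \ref{thm:insensitive}). For graphs this gives the linear algebraic criterion asked for in \cite[Section 1.2]{NB3}.
\item Section \ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

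The sets $V$ and $E$ are finite. Each hyperedge is a non-zero vector $e\in\R^V$, and $G$ also denotes the matrix with these columns. A negative weight means that the matching generates items. We partition $V$ into non-reneging classes $V^n\ne\emptyset$ and reneging classes $V^r$. Superscripts $n$ and $r$ denote the corresponding rows of a vector or matrix.

The model is driven by i.i.d.\ pairs $(k(t),R(t))$, $t\in\N$. The batch $k(t)\in\R_{\ge0}^V$ has law $\mu$ and mean $(\mu_v)_{v\in V}$, which we also write $\mu$. The variable $R(t)$ takes values in an arbitrary measurable space and governs the reneging. Put $A(t)=\sum_{s<t}k(s)$.

The state $X(t)$ at the start of period $t$ consists of the quantities $Z_u(t)$ for $u\in V^n$, and of the \emph{cohorts} $X_{v,a}(t)$ for $v\in V^r$ and $a\ge1$. The cohort $X_{v,a}(t)$ is the quantity of class $v$ of age $a$, and finitely many cohorts are non-zero. We set $Z_v(t)=\sum_{a\geq1}X_{v,a}(t)$ and $X_{v,0}(t)=k_v(t)$. After the arrivals and the reneging, the buffer $B(t)$ is
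\[
B_u(t)=Z_u(t)+k_u(t),\qquad B_{v,a}(t)=\rho_{v,a}\big(X_{v,a}(t),R(t)\big)\quad(a\ge0),
\]
where the $\rho_{v,a}$ are measurable and $0\le\rho_{v,a}(y,\cdot)\le y$.

The controller then takes an \emph{action}. This is a vector $m\in\N^E$ together with, for each $v\in V^r$, a finite list of pairs $(a,q)$ with $q\geq0$ rational.
\begin{itemize}
\item If $(Gm)_v>0$, the list is read in order, and as much as possible, up to $q$, is taken from cohort $a$, until $(Gm)_v$ has been collected.
\item If $(Gm)_v<0$, the generated items join cohort $0$.
\end{itemize}
The action is feasible if all these collections succeed and $G^nm\le B^n(t)$. Then $Z^n(t+1)=B^n(t)-G^nm$, and every cohort ages by one. When reneging items are indivisible, their quantities, their weights and the numbers $q$ are integers.

The lists express every priority order on ages, and every choice of indivisible items. There are countably many actions. We enumerate them, starting with the null action, and let $\mathcal A_N$ be the first $N$. We write $m(t)$ for the matchings of period $t$, and $M(t)=\sum_{s<t}m(s)$.

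We denote the model by $(G,\mu,R)$ and assume the following throughout.
\begin{itemize}
\item[(A1)] $\mu_v<\infty$ for all $v\in V$, and $\mu_u>0$ for all $u\in V^n$.
\item[(A2)] (Finite mean patience.) There are finite numbers $r_{v,a}\ge1$ such that, for all $v\in V^r$, $a\ge1$ and $y$,
\[
r_{v,a+1}\,\E[\rho_{v,a}(y,R(0))]\le(r_{v,a}-1)\,y .
\]
\end{itemize}

\begin{remark}
\label{rem:examples}
Both kinds of reneging studied in \cite{NB3} are included.

In \emph{proportional reneging}, $\rho_{v,a}(y,R)=(1-R_v)y$ with $\E[R_v]=\alpha_v>0$, and we take $r_{v,a}=1/\alpha_v$. All-or-nothing reneging is a special case.

With \emph{independent patience times}, items are indivisible and $\rho_{v,a}(y,R)$ is binomial with parameters $y$ and $1-\alpha_{v,a}$, independently over cohorts. Here $\alpha_{v,a}$ is the hazard rate, set to $1$ beyond the support. If the mean patience is finite, (A2) holds with $r_{v,a}=\sum_{i\ge0}\prod_{b=a}^{a+i-1}(1-\alpha_{v,b})$. Geometric patience is the case $\alpha_{v,a}=\alpha_v$.

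For proportional reneging and geometric patience, the class totals evolve in the same way whichever cohorts are used.
\end{remark}

\subsection{Matching policies}

Let $U(t)$ be i.i.d.\ uniform variables, independent of the rest. A policy chooses a feasible action in period $t$ as a measurable function of $X(0)$ and $(k(s),R(s),U(s))_{s\le t}$. It is \emph{stationary Markovian} if the action is a fixed function of $(X(t),k(t),B(t),U(t))$. Let $\mathcal H_t$ be the history before period $t$.

\begin{definition}
A policy stabilises $(G,\mu,R)$ if there is a compact set $C\subset\R_{\ge0}^V$ such that, for every initial state and every $T$, almost surely
\[
\E\big[\min\{t\ge0\mid Z(T+t)\in C\}\mid\mathcal H_T\big]<\infty .
\]
\end{definition}

As in the necessity proofs of \cite{NB3,NB4}, the set $C$ does not depend on the initial state.

\subsection{The saturated system, plans, and achievable rates}

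The \emph{saturated system} starts with no reneging items and ignores the constraint $G^nm\le B^n(t)$.

\begin{definition}
A \emph{plan} $\pi$ of length $T\geq1$ is a sequence of Borel maps $f_0,\dots,f_{T-1}$, each of finite range. The map $f_t$ sends $(B_{v,a}(t))_{v\in V^r,\,a\le t}$ to an action whose lists mention only ages at most $t$. An action that is infeasible in the saturated system is replaced by the null action.

The rate of $\pi$ is $\lambda(\pi)=\E[M(T)]/T$, computed in the saturated system. We let $\Lambda\subset\R_{\ge0}^E$ be the closed convex hull of the rates of all plans.
\end{definition}

A plan can be started at any time $t_0$ and in any state, since it reads and uses only reneging items that enter from $t_0$ on. As long as the non-reneging items it requests are supplied, its matchings are a fixed function of $(k(s),R(s))_{t_0\le s<t_0+T}$. Successive runs of a plan are therefore i.i.d.

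\section{A case study: the star topology}
\label{sec:case}

The star with $d$ leaves has a non-reneging class $u$, reneging classes $v,w_1,\dots,w_d$, and unweighted hyperedges $e_i=\{u,v,w_i\}$. In this section $d\ge100$, and one item arrives per period, with
\[
\mu_u=\frac1{100d},\qquad\mu_v=\frac12,\qquad\mu_{w_i}=\frac{1/2-\mu_u}{d}.
\]
Patience times are independent and geometric. A class-$v$ item survives each reneging step with probability $1/2$, and a leaf item with probability $1/d$.

\begin{lemma}
\label{lem:star}
Some plan has total matching rate at least $1/(64d)$. Under any policy that irrevocably assigns each item to a hyperedge on arrival, almost surely
\[
\limsup_{t\to\infty}\frac{\|M(t)\|_1}{t}\le\frac3{4d^2},
\]
even in the saturated system.
\end{lemma}
\begin{proof}
Take the plan of length two that matches a class-$v$ item from the first period with a leaf item from the second, when both are present. It succeeds with probability $\frac12\cdot\frac14\cdot(\frac12-\mu_u)\cdot\frac1d\ge\frac1{32d}$.

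For the upper bound, we may ignore the finitely many initial items. A leaf item matched after its arrival period has survived two reneging steps. By the strong law, such matchings have long-run rate at most $1/(2d^2)$.

Let $I_t$ indicate that a leaf item arrives and is matched in period $t$. Its partner of class $v$ arrived earlier, and the class-$v$ items present are assigned to at most $Z_v(t)$ hyperedges. Hence
\[
\E[I_t\mid\mathcal H_t]\le Z_v(t)\cdot\frac1{2d}\cdot\frac1d .
\]
A class-$v$ item that is never matched is counted in $Z_v$ for $\sum_{j\ge1}2^{-j}=1$ period on average. The long-run average of $Z_v$ is thus at most $1/2$. By the strong law for bounded martingale differences, the long-run average of $I_t$ is at most $1/(4d^2)$.
\end{proof}

\subsubsection*{Consequences}

Since $0<\mu_u<1/(64d)$, Theorem \ref{thm:main} below shows that this model is stabilisable. Since $\mu_u>3/(4d^2)$, the queue $Z_u$ grows linearly under every online assignment policy. This contradicts the second assertion of \cite[Theorem 6.1]{NB3}.

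The criterion of that theorem fails as well. It requires $\mu_u\le\sum_e\lambda_e^r$, where $\lambda_e^r$ is the rate at which complete reneging parts of $e$ are formed under a static assignment. We read this as a long-run rate, which is how it is used in \cite[Section 4.2]{NB3}. Lemma \ref{lem:star} bounds the sum by $3/(4d^2)$.

The loss occurs because a class-$v$ item committed to one leaf usually reneges before that leaf appears. An exact criterion has to keep the reneging items pooled.

\section{Stability criterion and necessity}
\label{sec:necessity}

\subsection{Stability criterion}

Our criterion is
\begin{equation}
\label{eq:cond}
\mu^n\in\Int(G^n\Lambda),\tag{S}
\end{equation}
with the interior taken in $\R^{V^n}$. For $\omega\in\R^{V^n}$, let
\[
g(\omega)=\sup_{\lambda\in\Lambda}\langle\omega,G^n\lambda\rangle\in[0,\infty].
\]
We think of $\langle\omega,G^nm\rangle$ as the reward of an action. Since $G^n\Lambda$ is convex, the supporting hyperplane theorem shows that \eqref{eq:cond} is equivalent to
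\begin{equation}
\label{eq:dual}
\langle\omega,\mu^n\rangle<g(\omega)\qquad\text{for all }\omega\ne0 .
\end{equation}

\begin{remark}
If $\Lambda$ has non-empty interior, \eqref{eq:cond} says that $G^n$ is surjective and that $G^n\lambda=\mu^n$ has a solution in $\Int\Lambda$. Without reneging, $\Lambda=\R^E_{\ge0}$, and \eqref{eq:dual} is the condition \texttt{HYP-NCOND} of \cite{NB4}, which is credited there to Verm\`es for individual arrivals.
\end{remark}

\subsection{Necessity of Condition \eqref{eq:cond}}

To settle the boundary, we bound the reward collected up to a stopping time, with no error term.

\begin{lemma}
\label{lem:bounded}
Consider a policy for the saturated system that uses finitely many actions, and a bounded stopping time $\sigma\ge1$. Then
\[
\E\langle\omega,G^nM(\sigma)\rangle\le g(\omega)\,\E[\sigma].
\]
\end{lemma}
\begin{proof}
In period $t$ the cohorts of age above $t$ are empty, so we may delete these ages from the lists.

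Suppose first that $\sigma=T$ is deterministic, and that the actions lie in $\mathcal A_N$. Write $\act(B)$ for the state produced from $B$ by the action $\act$, and $m_\act$ for its matchings. Define $J_0=0$ and
\[
J_{t+1}(x)=\E_x\Big[\max_{\act\in\mathcal A_N\text{ feasible}}\big\{\langle\omega,G^nm_\act\rangle+J_t(\act(B(0)))\big\}\Big],
\]
where $x$ ranges over the states of the reneging classes. By backward induction, no policy earns more than $J_T(0)$ in expectation, and the maximisers define a plan that earns $J_T(0)$. Hence $J_T(0)\le Tg(\omega)$.

In general, restart the policy after $\sigma$ periods, using only the items that enter from then on, and repeat indefinitely. This uses finitely many actions, and the cycles are i.i.d., with bounded lengths and rewards. By the renewal-reward theorem, its expected reward per period tends to $\E\langle\omega,G^nM(\sigma)\rangle/\E[\sigma]$. By the deterministic case, this limit is at most $g(\omega)$.
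\end{proof}

\begin{lemma}
\label{lem:stopped}
Assume $G\ge0$. Run any policy from a state with no reneging items, and let $\tau\ge1$ be a stopping time of finite mean such that $Z(\tau)$ is bounded. Then $Y=\langle\omega,G^nM(\tau)\rangle$ is integrable, and $\E[Y]\le g(\omega)\E[\tau]$.
\end{lemma}
\begin{proof}
We have
\begin{equation}
\label{eq:conservation}
Z^n(\tau)=Z^n(0)+A^n(\tau)-G^nM(\tau),
\end{equation}
and $\E[A(\tau)]=\mu\,\E[\tau]$ by Wald's identity. So $Y$ is integrable, whatever the signs of the weights.

The policy is also a policy for the saturated system. Let $\theta_N$ be the first period $t$ such that $t=N$ or the chosen action lies outside $\mathcal A_N$. Almost surely $\theta_N\ge\tau$ for all large $N$. Follow the policy before period $\theta_N$, do nothing from then on, and stop at
\[
\sigma_N=\min(\tau,\theta_N+1).
\]
By Lemma \ref{lem:bounded}, the expected reward is at most $g(\omega)\E[\tau]$.

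The matchings of this truncated policy increase to $M(\tau)$ as $N\to\infty$. Moreover $M(\tau)$ is integrable, because $M_e(\tau)\le(Z_v(0)+A_v(\tau))/e_v$ whenever $e_v>0$. Dominated convergence concludes the proof.
\end{proof}

\begin{lemma}
\label{lem:necessity}
If $G\ge0$ and $(G,\mu,R)$ is stabilisable, then \eqref{eq:cond} holds.
\end{lemma}
\begin{proof}
Otherwise there is $\omega\ne0$ with $0\le g(\omega)\le\langle\omega,\mu^n\rangle$. Since $\mu^n>0$, some coordinate $\omega_u$ is positive.

Take a stabilising policy with compact set $C$. Start with $K$ items of class $u$ and nothing else, where $K$ is large enough that $Z(0)\notin C$. The hitting time $\tau$ of $C$ has finite mean. By \eqref{eq:conservation}, Wald's identity and Lemma \ref{lem:stopped},
\[
\max_{z\in C}\langle\omega,z^n\rangle\ge\E\langle\omega,Z^n(\tau)\rangle\ge K\omega_u+\big(\langle\omega,\mu^n\rangle-g(\omega)\big)\E[\tau]\ge K\omega_u .
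\]
This is false for large $K$.
\end{proof}

\section{Schedules}
\label{sec:schedules}

A policy that does not know the laws must search for good plans, and there are uncountably many. We now reduce the search to a list that depends only on $G$ and $V^r$. In this section the weights are arbitrary real numbers.

\subsection{Definition}

\begin{definition}
A plan is \emph{elementary} if the level sets of its maps belong to the algebra generated by the boxes with rational endpoints. A \emph{schedule} is a finite sequence of elementary plans, run one after another. Its rate is its expected matching vector in the saturated system, divided by its length.
\end{definition}

There are countably many schedules. Fix a sequence $S_1,S_2,\dots$ in which each of them occurs infinitely often. By inserting copies of the idle schedule of length one, we arrange that $S_j$ has length at most $j$ and that all its actions satisfy $\|Gm\|_1\le j$. Let
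\[
d_j=G^n\lambda(S_j)-\mu^n .
\]
This is the rate at which repeating $S_j$ drains the non-reneging queues.

\subsection{Schedules with prescribed drift}

\begin{lemma}
\label{lem:schedules}
If \eqref{eq:cond} holds, there is $j_0\ge64$ with the following property. For every $s\in\{-1,1\}^{V^n}$, some $j\le j_0$ satisfies
\[
\frac2j\le s_ud_{j,u}\le\frac18\qquad\text{for all }u\in V^n .
\]
\end{lemma}
\begin{proof}
We first show that the rates of schedules are dense in $\Lambda$. Let $(f_t)_{t<T}$ be a plan, and let $\nu_t$ be the law of the argument of $f_t$ when the plan is run. An algebra that generates the Borel $\sigma$-algebra approximates every Borel set in $\nu_t$-measure. So for each $\epsilon>0$ there is an elementary plan $(f'_t)$, using the same actions, with $\nu_t(f_t\ne f_t')\le\epsilon$ for all $t$.

Considering the first disagreement, we see that the two plans act identically with probability at least $1-T\epsilon$. As they use a fixed finite set of actions, their rates differ by $O(\epsilon)$. Concatenating plans in suitable numbers then approximates any convex combination of their rates. This proves the density.

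By \eqref{eq:cond}, there is $\delta\in(0,1/16]$ such that $\mu^n+\delta s\in G^n\Lambda$ for all $s$. For each $s$, density gives $j$ with $\|d_j-\delta s\|_\infty\le\delta/2$. Since schedules recur, we may take $j\ge4/\delta$. Let $j_0$ be the largest of these finitely many indices.
\end{proof}

\section{Sufficiency of Condition \eqref{eq:cond} and a parameter-free policy}
\label{sec:sufficiency}

\subsection{Sufficiency of Condition \eqref{eq:cond}}

The policy $\Phi^*$ works in epochs and forgets its observations at the end of each. Suppose an epoch starts with class totals $z$. Put
\[
\ell=\max\{1,\lceil\|z^n\|_\infty\rceil\},\qquad h=\lfloor\ell^{1/8}\rfloor,\qquad
s_u=\begin{cases}1&\text{if }z_u>\ell/2,\\-1&\text{otherwise.}\end{cases}
\]
The epoch lasts exactly $\ell$ periods, and the following procedure is cut off when it ends.
\begin{enumerate}
\item \emph{Wait.} Do nothing for $h^7$ periods. For $u\in V^n$, let $\hat\mu_u$ be the average of $\min(k_u(t),h)$ over these periods.
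\item \emph{Test.} For $j=1,\dots,h$, run $S_j$ exactly $h^3$ times. Let $\hat d_j$ be the average of $G^nm(t)$ over the periods of these runs, minus $\hat\mu$.
\item \emph{Drain.} Let $J$ be the least $j\le h$ such that $1/j\le s_u\hat d_{j,u}\le1/4$ for all $u\in V^n$. Repeat $S_J$. If there is no such index, do nothing.
\end{enumerate}
If a prescribed action would make a non-reneging queue negative, the policy does nothing for the rest of the epoch.

The third phase shrinks the long queues and lets the short ones grow. The growth keeps the short queues from running out, so no bound on the variance of the arrivals is needed.

\begin{lemma}
\label{lem:epoch}
Let the weights be real and assume \eqref{eq:cond}. For an epoch starting at time $0$, let $D=\sum_{t<\ell}\|Gm(t)\|_1$, and put $\eta=1/(2j_0)$. There is $\ell_0$ such that, for every initial state with $\ell\ge\ell_0$,
\[
\E[D]\le(j_0+2)\ell,\qquad\E\|Z^n(\ell)\|_\infty\le\|z^n\|_\infty-\frac{\eta\ell}2 .
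\]
\end{lemma}
\begin{proof}
Consider the \emph{free run}, in which the non-reneging queues may become negative and the third phase continues for ever. Write $\tilde Z$ for its non-reneging queues. Within the epoch, the true run agrees with it until the first shortage and is idle afterwards. The increments of $\tilde Z$ depend on the initial state only through $\ell$ and $s$. All estimates below, taken as $\ell\to\infty$, are therefore uniform in that state.

The second phase ends at a deterministic time $t_0\le h^7+h^5=o(\ell)$, and it contributes at most $h^6$ to $D$. We define three events for the free run.

\emph{Accurate tests.} Let $\mathcal G_1$ be the event that $\|\hat d_j-d_j\|_\infty\le\eta$ for all $j\le j_0$. The bias of $\hat\mu_u$ tends to $0$ by (A1), and its variance is at most $h^{-5}$. The runs of each $S_j$, $j\le j_0$, are i.i.d.\ and bounded. Chebyshev's inequality gives $\P(\mathcal G_1^c)=O(h^{-3})$.

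On $\mathcal G_1$, the index given by Lemma \ref{lem:schedules} passes the test of the third phase. Hence $J\le j_0$ and
\begin{equation}
\label{eq:margin}
\eta\le s_ud_{J,u}\le\tfrac14+\eta\qquad(u\in V^n).
\end{equation}
In all cases we have
\begin{equation}
\label{eq:volume}
D\le h^6+\ell\big(j_0+h\1_{\mathcal G_1^c}\big),
\end{equation}
which proves the first claim.

\emph{Enough stock.} Let $\mathcal G_2$ be the event that $A_u(h^7)\ge\mu_uh^7/2$ and $A_u(t_0)\le2\mu_ut_0$ for all $u\in V^n$. By the law of large numbers, $\P(\mathcal G_2)\to1$. On $\mathcal G_2$, for large $\ell$,
\begin{equation}
\label{eq:stock}
z_u+h\le\tilde Z_u(t)\le z_u+O(h^7)\qquad(h^7\le t\le t_0).
\end{equation}

\emph{Regular draining.} Let $\mathcal G_3$ be the event that $J\le j_0$ and
\begin{equation}
\label{eq:tube}
\|\tilde Z(t_0+t)-\tilde Z(t_0)+td_J\|_\infty\le\frac{\eta t}4+h\qquad\text{for all }t\ge0 .
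\end{equation}
The index $J$ is determined at time $t_0$. Given $J=j$, the strong law shows that the left-hand side is $o(t)$ almost surely. The supremum of its excess over $\eta t/4$ is thus a finite random variable whose law depends only on $j$. Since $h\to\infty$ and $j_0$ is fixed, $\P(\mathcal G_3)\to1$.

On $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$, we combine \eqref{eq:margin}, \eqref{eq:stock} and \eqref{eq:tube} for $0\le t\le\ell-t_0$, recalling that $\eta\le1/128$.
\begin{itemize}
\item If $s_u=-1$, then $\tilde Z_u(t_0+t)\ge z_u+3\eta t/4\ge0$, and $\tilde Z_u(\ell)\le(\frac34+2\eta+o(1))\ell$.
\item If $s_u=1$, then $\tilde Z_u(t_0+t)\ge\frac\ell2-(\frac14+2\eta)\ell\ge0$, and $\tilde Z_u(\ell)\le(1-\frac34\eta+o(1))\ell$.
\end{itemize}
So on $\mathcal G$ there is no shortage, the two runs agree, and $\|Z^n(\ell)\|_\infty\le(1-\frac34\eta+o(1))\ell$.

Off $\mathcal G$ we use $\|Z^n(\ell)\|_\infty\le\ell+\|A(\ell)\|_1+D$. The averages $\|A(\ell)\|_1/\ell$ are uniformly integrable, $\P(\mathcal G^c)\to0$, and $h\P(\mathcal G_1^c)\to0$. With \eqref{eq:volume}, this gives $\E[\|Z^n(\ell)\|_\infty\1_{\mathcal G^c}]=o(\ell)$. The second claim follows, since $\ell\le\|z^n\|_\infty+1$.
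\end{proof}

\begin{lemma}
\label{lem:sufficiency}
For arbitrary real weights, if \eqref{eq:cond} holds, then $\Phi^*$ stabilises $(G,\mu,R)$.
\end{lemma}
\begin{proof}
Let $W(x)=\sum_{v\in V^r}\sum_{a\ge1}r_{v,a}x_{v,a}$, and let $\bar r\geq1$ bound all the $r_{v,1}$. Under any policy, (A2) gives
\[
\E[W(X(t+1))\mid\mathcal H_t]\le W(X(t))-\|Z^r(t)\|_1+\bar r\,\E\big[\|k(t)\|_1+\|Gm(t)\|_1\mid\mathcal H_t\big].
\]
Summing over an epoch that starts in a state $x$ with totals $z$, we get
\[
\E[W(X(\ell))]\le W(x)-\|z^r\|_1+\bar r\big(\ell\|\mu\|_1+\E[D]\big).
\]

Put $C_1=\bar r(\|\mu\|_1+j_0+2)$ and
\[
L(x)=\frac{2(C_1+1)}\eta\|z^n\|_\infty+W(x).
\]
For $\ell\ge\ell_0$, Lemma \ref{lem:epoch} bounds the drift of $L$ over the epoch by $-\ell-\|z^r\|_1$. For $\ell<\ell_0$ we have $D\le\ell_0^2$, so the same bound holds up to an additive constant $C_2>0$. With the compact set $C=\{z\mid\|z^n\|_\infty\le\ell_0,\ \|z^r\|_1\le C_2\}$, we obtain
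\begin{equation}
\label{eq:drift}
\E_x[L(X(\ell))]\le L(x)-\ell+C_2\1_C(z).
\end{equation}

Until $C$ is reached, $L$ plus the elapsed time is therefore a non-negative supermartingale along the starts of epochs. So from the start of an epoch, the mean hitting time of $C$ is at most $L(x)$.

At an arbitrary time $T$, the remaining length of the current epoch is finite and $\mathcal H_T$-measurable, and its remaining actions satisfy $\|Gm\|_1\le h$. The value of $L$ at its end thus has finite conditional mean, which proves stability.
\end{proof}

Summing \eqref{eq:drift} over the epochs that start before $T$ also gives
\[
\sum_{t<T}\P(Z(t)\in C)\ge\frac{T-L(X(0))}{C_2}.
\]
So the returns to $C$ have positive frequency, although $\Phi^*$ is not Markovian.

When the laws are known, memory can be removed by an argument from negative dynamic programming \cite{Strauch}.

\begin{lemma}
\label{lem:stationary}
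For arbitrary real weights, if \eqref{eq:cond} holds, then some stabilising policy takes its action as a fixed function of $B(t)$. For proportional reneging or geometric patience, $m(t)$ can be chosen to depend only on the class totals of $B(t)$.
\end{lemma}
\begin{proof}
Identify $C$ with the set of states whose totals lie in $C$. For Borel $f\ge0$, let
\[
\mathcal Tf(x)=1+\E_x\Big[\inf_{\act\text{ feasible}}f(\act(B(0)))\Big].
\]
This function is Borel, because there are countably many actions. Put $f_0=\1_{C^c}L$ and $f_{i+1}=\1_{C^c}\min(L,\mathcal Tf_i)$. These functions decrease to a limit $f$. The null action provides an integrable bound, so dominated convergence gives $f=\1_{C^c}\min(L,\mathcal Tf)$.

In particular $f\le\mathcal Tf$. Iterating this inequality along one epoch of $\Phi^*$ and using \eqref{eq:drift}, we find for $x\notin C$
\[
\mathcal Tf(x)\le\ell+\E_x[f(X(\ell))]\le\ell+\E_x[L(X(\ell))]\le L(x).
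\]
Thus $f=\mathcal Tf$ outside $C$. Choose the first feasible action that comes within $1/2$ of the infimum. Then $f$ has drift at most $-1/2$ outside $C$, and the mean hitting time of $C$ from any state $x$ is at most $2L(x)$.

In the two special cases, take $r_{v,a}=1/\alpha_v$. By Remark \ref{rem:examples}, $L$ and all the $f_i$ then depend only on the totals, and it suffices to select $m$.
\end{proof}

Lemmas \ref{lem:necessity}, \ref{lem:sufficiency} and \ref{lem:stationary} together give our main theorem.

\begin{theorem}
\label{thm:main}
Let $(G,\mu,R)$ be a model as in Section \ref{sec:prelim}, satisfying (A1) and (A2), with non-negative real weights. The following are equivalent.
\begin{enumerate}
\item The model is stabilisable.
\item $\mu^n\in\Int(G^n\Lambda)$.
\item $\langle\omega,\mu^n\rangle<g(\omega)$ for all $\omega\ne0$.
\item The policy $\Phi^*$, which depends only on $G$ and $V^r$, stabilises the model.
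\item Some deterministic stationary Markovian policy, which may depend on $\mu$ and $R$, stabilises the model.
\end{enumerate}
\end{theorem}

\subsection{The need for memory}

The last two properties in Theorem \ref{thm:main} cannot be had from one policy. This goes beyond the failure of MaxWeight in \cite{BVW}, since it excludes every stationary rule.

\begin{theorem}
\label{thm:memory}
On the star with two leaves, there are two stabilisable models, with the same bounded arrival law and the same bounded patience distribution for each class, such that no stationary Markovian policy stabilises both.
\end{theorem}
\begin{proof}
\emph{The models.} Let $\varepsilon=10^{-4}$ and $p=3/8-\varepsilon$. In each period, let $\beta$ and $\xi$ be fair bits and let $k_u$ be Bernoulli with mean $p$, all independent. The batch consists of $k_u$ items of class $u$, one item of class $v$, and $\beta$ items of each of $w_1$ and $w_2$.

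A class-$v$ item survives its first reneging step if and only if $\xi=1$, and never survives the second. A leaf item always survives its first step, and never the third. In model $i\in\{1,2\}$, a class-$w_i$ item survives its second step if and only if $\xi=1$ in that period. A class-$w_{3-i}$ item does so if and only if $\xi=0$.

In model $i$, match an available class-$v$ item with a new class-$w_{3-i}$ item if there is one, and otherwise with an old class-$w_i$ item if there is one. In the saturated system this succeeds with probability $\frac12\cdot\frac34$ in every period but the first. So $G^n\Lambda\supset[0,3/8]$, and both models are stabilisable.

\emph{One model.} Suppose a stationary Markovian policy stabilises both. Fix $i$ and start from the empty state. Then $X$ is a countable Markov chain in which each state has finitely many successors, and a finite set is reached in finite mean time from every state. It therefore has a stationary law, under which we now work. Primes denote values at the start of the next period.

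Let $Q=Z_u$, $\pi(x)=\P(Q=x)$, $y=X_{w_i,1}\in\{0,1\}$, and $Y=4Q-y$. The number $N$ of matchings in a period is at most $\xi\max(\beta,y)$, and $y'\le\beta$. We can write
\[
Y'-Y=\big[4k_u-4\xi\max(\beta,y)-\beta+y\big]+\Delta,
\]
where
\[
\Delta=4\big(\xi\max(\beta,y)-N\big)+(\beta-y')\ge0 .
\]
Given the state, the bracket has mean $4p-3/2=-4\varepsilon$.

For $x\in\N$, put $F(x)=-\E[\1_{\{Q>x\}}(Y'-Y)]$. The variables $(Y'-4x)^+$ and $(Y-4x)^+$ have the same law and a bounded difference, so this difference has mean zero. Adding it to $F(x)$ gives
\[
F(x)=\E\big[\1_{\{Q\le x\}}(Y'-4x)^++\1_{\{Q>x\}}(4x-Y')^+\big].
\]
The integrand is $3$ or $4$ when $(Q,Q')=(x,x+1)$. It is $0$ or $1$ when $(Q,Q')=(x+1,x)$, and it vanishes otherwise. By stationarity these two events have the same probability, which lies between $p\pi(x)/2$ and $p\pi(x)$. Hence
\[
\tfrac12\pi(x)\le F(x)\le2\pi(x).
\]

For $x\ge1$, consider the situation where $Q=x$, no reneging item is in the buffer, $k_u=0$, and $\beta=\xi=1$. Let $\theta_i(x)$ be the probability that the policy then fails to make the matching $\{u,v,w_{3-i}\}$. Such a failure forces $\Delta\ge1$.

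Two periods with $\beta=\xi=0$ and exactly one class-$u$ arrival lead from any state with $Q=x-1$ to the state with $Q=x$ and no reneging item. The situation therefore has probability at least
\[
\pi(x-1)\cdot\frac{2p(1-p)}{16}\cdot\frac{1-p}4\ge\frac{F(x-1)}{500}.
\]
Since $F(x)-F(x-1)=\E[\1_{\{Q=x\}}(Y'-Y)]$, we obtain, writing $F_i$ for $F$ in model $i$,
\begin{equation}
\label{eq:growth}
(1+8\varepsilon)F_i(x)\ge\Big(1+\frac{\theta_i(x)}{500}\Big)F_i(x-1).
\end{equation}

\emph{Both models.} The situation looks the same in the two models, and it allows at most one matching. So $\theta_1(x)+\theta_2(x)\ge1$. Multiplying the two inequalities \eqref{eq:growth} yields
\[
F_1(x)F_2(x)\ge\frac{1.002}{1.0008^2}\,F_1(x-1)F_2(x-1),
\]
and this ratio exceeds $1$. Each $F_i$ is positive somewhere, and hence from there on by \eqref{eq:growth}. Thus $F_1F_2$ is unbounded, contradicting $F_i\le2$.
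\end{proof}

\section{General-weight matching}
\label{sec:general}

Only Lemma \ref{lem:stopped} used the signs of the weights. With negative weights, a policy can build an arbitrarily large stock of reneging items and collect the reward later, so the truncation in that proof may lose too much. We repair it by liquidating the stock at the truncation time. We assume:
\begin{itemize}
\item[(A3)] Each row of $G^r$ is non-negative or has rational entries.
\end{itemize}
The rows of $G^n$ remain arbitrary.

\subsection{Rounding}

The next lemma is a variant of the proximity argument of Cook et al.\ \cite{CGST}.

\begin{lemma}
\label{lem:round}
Under (A3), there is $\kappa$ such that every $y\in\R^E_{\ge0}$ admits $m\in\N^E$ with $\|y-m\|_\infty\le\kappa$ and $G^rm\le(G^ry)^+$.
\end{lemma}
\begin{proof}
Prescribing a weak sign for $(Gy)_v$ on each rational row $v\in V^r$ covers $\R^E_{\ge0}$ by finitely many rational polyhedral cones. For each cone, fix finitely many integer generators. Write $y=\sum_ic_iy_i$ with $c_i\ge0$, using the generators of a cone that contains $y$, and put $m=\sum_i\lfloor c_i\rfloor y_i$.

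Then $y-m$ is uniformly bounded, and both $m$ and $y-m$ lie in the cone. On a rational row, $(Gm)_v$ thus lies between $0$ and $(Gy)_v$. On a non-negative row, $(Gm)_v\le(Gy)_v$ because $m\le y$.
\end{proof}

\subsection{Liquidation and stability criterion}

\begin{theorem}
\label{thm:general}
Theorem \ref{thm:main} remains true when the non-negativity of the weights is replaced by (A3).
\end{theorem}
\begin{proof}
It suffices to prove the inequality of Lemma \ref{lem:stopped} under (A3). We keep its notation, assume $g(\omega)<\infty$, and put $\gamma=(G^n)^\top\omega$.

For $b\in\R_{\ge0}^{V^r}$, consider the linear programme
\[
\max\{\langle\gamma,y\rangle\mid y\ge0,\ G^ry\le b\}.
\]
If it were unbounded, there would be $y\ge0$ with $G^ry\le0$ and $\langle\gamma,y\rangle>0$. Rounding large multiples of $y$ would give actions that are always feasible in the saturated system and have arbitrarily large reward. This contradicts $g(\omega)<\infty$.

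By duality, the value is therefore $\min_{p\in P}\langle p,b\rangle$, where $P$ is the finite set of vertices of $\{p\ge0\mid(G^r)^\top p\ge\gamma\}$. Apply Lemma \ref{lem:round} to an optimal $y$. In the saturated system, every buffer with reneging totals $b$ then admits a feasible action of reward at least
\[
\max\Big\{0,\ \min_{p\in P}\langle p,b\rangle-\kappa\|\gamma\|_1\Big\}.
\]
Call the first such action the \emph{liquidation}.

Modify the truncated policy so that it liquidates in period $\theta_N$ when $\theta_N<\tau$, and let $Y_N$ be its reward up to $\sigma_N$. If the liquidation is performed only when it lies in $\mathcal A_{N'}$, Lemma \ref{lem:bounded} applies. Its reward is non-negative, so monotone convergence as $N'\to\infty$ gives
\[
\E[Y_N]\le g(\omega)\E[\sigma_N]\le g(\omega)\E[\tau].
\]

On $\{\theta_N<\tau\}$, let $b$ be the reneging totals of $B(\theta_N)$. Since $Z^r(\tau)\ge0$, the original policy satisfies $\sum_{t=\theta_N}^{\tau-1}G^rm(t)\le b+A^r(\tau)$. Hence, for every $p\in P$,
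\[
\sum_{t=\theta_N}^{\tau-1}\langle\gamma,m(t)\rangle\le\langle p,b\rangle+\langle p,A^r(\tau)\rangle .
\]
Taking the $p$ that minimises $\langle p,b\rangle$, we find a constant $c$, independent of $N$, such that
\[
Y\le Y_N+c\big(1+\|A(\tau)\|_1\big)\1_{\{\theta_N<\tau\}} .
\]
The expectation of the last term tends to $0$ by dominated convergence. So $\E[Y]\le g(\omega)\E[\tau]$.
\end{proof}

\section{Insensitive hypergraphs}
\label{sec:insensitive}

Stability can depend on the law of reneging \cite{ZJM,NB3}. We now determine on which hypergraphs it does, in the \emph{classical setting}:
\begin{itemize}
\item $G\in\N^{V\times E}$;
\item at most one item arrives per period, and every $\mu_v$ is positive;
\item patience times are independent, with finite means, and no item reneges in its arrival period.
\end{itemize}
Reneging in the arrival period only thins the arrivals, so it is covered by replacing $\mu_v$ with $(1-\alpha_{v,0})\mu_v$, provided this is positive.

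Let $E_1=\{e\in E\mid\|e^r\|_1\le1\}$ be the set of hyperedges that use at most one reneging item. For $F\subset E$, let $K(F)\subset\R^V$ be the cone generated by the hyperedges of $F$ and the unit vectors of the reneging classes.

\begin{theorem}
\label{thm:insensitive}
In the classical setting:
\begin{enumerate}
\item the model is stabilisable for all patience distributions if and only if $\mu\in\Int K(E_1)$;
\item it is stabilisable for some patience distributions if and only if $\mu\in\Int K(E)$;
\item stabilisability is independent of the patience distributions for every $\mu$ if and only if $E\subset K(E_1)$ or $K(E)$ has empty interior.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda(F)$ be the set of $\lambda\ge0$ supported on $F$ with $G^r\lambda\le\mu^r$. Then $G^n\Lambda(F)=\{x\mid(x,\mu^r)\in K(F)\}$. We claim that
\begin{equation}
\label{eq:slice}
\mu\in\Int K(F)\iff\mu^n\in\Int G^n\Lambda(F).
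\end{equation}
The forward implication is clear. If $\mu\notin\Int K(F)$, there is a non-zero linear form $(\omega,-p)$ that is non-positive on $K(F)$ and non-negative at $\mu$. Necessarily $p\ge0$, and $\mu^r>0$ then forces $\omega\ne0$. For $x\in G^n\Lambda(F)$ we get $\langle\omega,x\rangle\le\langle p,\mu^r\rangle\le\langle\omega,\mu^n\rangle$, which proves \eqref{eq:slice}.

Next, we always have $\Lambda(E_1)\subset\Lambda\subset\Lambda(E)$. The second inclusion is conservation of items. For the first, take $\lambda\in\Lambda(E_1)$. Match an arriving reneging item of class $v$ at once, choosing $e\in E_1$ with $e_v=1$ with probability $\lambda_e/\mu_v$. For each $e$ with $e^r=0$, make a bounded random number of matchings of mean $\lambda_e$. This is a mixture of plans of length one, and its rate is $\lambda$.

If items are available only in their arrival period, hyperedges outside $E_1$ are never feasible, and $\Lambda=\Lambda(E_1)$. With Theorem \ref{thm:main} and \eqref{eq:slice}, this proves the first assertion, and the inclusion $\Lambda\subset\Lambda(E)$ proves the necessity in the second.

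Suppose $\mu\in\Int K(E)$. Choose finitely many $\lambda_i\in\Lambda(E)$ such that $\mu^n$ is interior to the convex hull of the $G^n\lambda_i$. After multiplying them by a number slightly below $1$, we may assume $G^r\lambda_i<\mu^r$. Give every reneging item a deterministic patience of at least $T$ periods. Consider the plan of length $T$ that attempts $\lfloor T\lambda_i\rfloor$ in its last period. By the law of large numbers its rate tends to $\lambda_i$ as $T\to\infty$. So \eqref{eq:cond} holds for large $T$.

Finally, the closed convex cones $K(E_1)\subset K(E)$ have the same interior exactly when they are equal or the larger has empty interior.
\end{proof}

\begin{remark}
In a graph, an edge outside $E_1$ is the sum of two unit vectors of reneging classes, so $E\subset K(E_1)$. Hence, in the classical setting, a graph model is stabilisable if and only if $G^n$ is surjective and some $\lambda\in\R^E_{>0}$ satisfies $G^n\lambda=\mu^n$ and $G^r\lambda<\mu^r$. This is the counterpart with reneging of the criterion of Comte et al.\ \cite{Comte}.
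\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under (A1)--(A3), a discrete-time hypergraph matching model with reneging is stabilisable exactly when $\mu^n\in\Int(G^n\Lambda)$. Committing items to hyperedges on arrival can lose almost all of the achievable throughput. The whole region is attained by a stationary policy when the laws are known, and by the single policy $\Phi^*$ when they are not.

Several questions remain. The policy $\Phi^*$ searches by enumeration, and we give no useful bound on its queue lengths. We have not treated continuous time, reneging laws that vary with time, or reneging of a cohort that depends on the sizes of other cohorts. When (A3) fails, we have proved only the sufficiency of \eqref{eq:cond}.

\begin{thebibliography}{99}

\bibitem{NB1} D.~D. Nguyen and A.~Bu\v{s}i\'c, ``Stability in stochastic hypergraph matching I: necessary and sufficient criteria,'' arXiv:2607.23778, 2026.

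\bibitem{NB2} D.~D. Nguyen and A.~Bu\v{s}i\'c, ``Stability in stochastic hypergraph matching II: weights, batch arrivals, and continuous time,'' arXiv:2607.26894, 2026.

\bibitem{NB4} D.~D. Nguyen and A.~Bu\v{s}i\'c, ``Stability in stochastic hypergraph matching IV: \texttt{NCOND} and general-weight case revisited,'' arXiv:2612.25965, 2026.

\bibitem{Mathieu} F.~Mathieu, ``Online stochastic matchings: stability on hypergraphs,'' arXiv:2607.18935, 2026.

\bibitem{NB3} D.~D. Nguyen and A.~Bu\v{s}i\'c, ``Stability in stochastic hypergraph matching III: general reneging,'' arXiv:2609.15532, 2026.

\bibitem{ZJM} M.~Zubeldia, P.~R. Jhunjhunwala, and S.~T. Maguluri, ``Matching queues with abandonments in quantum switches: stability and throughput analysis,'' arXiv:2209.12324, 2022.

\bibitem{JMRS} M.~Jonckheere, P.~Moyal, C.~Ram\'irez, and N.~Soprano-Loto, ``Generalized max-weight policies in stochastic matching,'' \emph{Stochastic Systems}, vol.~13, 2023.

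\bibitem{MM} J.~Mairesse and P.~Moyal, ``Stability of the stochastic matching model,'' \emph{Journal of Applied Probability}, vol.~53, 2016.

\bibitem{BVW} S.~Bhambay, T.~Vasantam, and N.~Walton, ``Markov decision processing networks,'' arXiv:2509.24541, 2025.

\bibitem{Maglaras} C.~Maglaras, ``Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality,'' \emph{Annals of Applied Probability}, vol.~10, 2000.

\bibitem{NRL} M.~J. Neely, S.~T. Rager, and T.~F. La~Porta, ``Max weight learning algorithms for scheduling in unknown environments,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, 2012.

\bibitem{LXM} B.~Liu, Q.~Xie, and E.~Modiano, ``RL-QN: a reinforcement learning framework for optimal control of queueing systems,'' arXiv:2011.07401, 2020.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, ``State-dependent criteria for convergence of Markov chains,'' \emph{Annals of Applied Probability}, vol.~4, 1994.

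\bibitem{Strauch} R.~E. Strauch, ``Negative dynamic programming,'' \emph{Annals of Mathematical Statistics}, vol.~37, 1966.

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos, ``Sensitivity theorems in integer linear programming,'' \emph{Mathematical Programming}, vol.~34, 1986.

\bibitem{Comte} C.~Comte, F.~Mathieu, and A.~Bu\v{s}i\'c, ``Stochastic dynamic matching: a mixed graph-theory and linear-algebra approach,'' arXiv:2112.14457, 2021.

\end{thebibliography}
\end{document}
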